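# A ROBUST ACS THEOREM FOR LOW-RANK MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a restricted isometry of order $4r$ on real $n\times n$ matrices, with $n\ge 3r$. Suppose a linear map $B$ reproduces $AX$ within $\varepsilon$, for every unit matrix $X$ of rank at most $r$, from an $n\times n$ code $f(X)$ of rank at most $r$. We prove that for small $\varepsilon$, $B$ recovers $A$ and $f(X)$ recovers $X$, up to a single map $X\mapsto PXQ$ or $X\mapsto PX^TQ$. The error is at most $C\varepsilon$, where $C$ depends only on the isometry constant. The condition $\varepsilon\le c/\sqrt r$ suffices if $f$ is continuous or if the approximation is two-sided, and in the two-sided case this order is optimal. With no assumption on $B$ or $f$, the same error bound holds below a threshold depending on $n$.

## 1. Introduction

Write $S_r$ for the real $n\times n$ matrices of rank at most $r$. The Euclidean (Frobenius) norm is $\|X\|$ and the spectral norm is $|X|$.

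**Definition 1.** *A linear map $A:\mathbb R^{n\times n}\to\mathbb R^m$ has $(s,\delta)$-RIP if*
$$\sqrt{1-\delta}\,\|X\|\le\|AX\|\le\sqrt{1+\delta}\,\|X\|\quad\text{for all }X\in S_s .$$
*Its restricted norm is $\|A\|_{\rm res}:=\max\{\|AX\|:X\in S_r,\ \|X\|=1\}$.*

For fixed $\delta$, a suitably scaled Gaussian map has $(4r,\delta)$-RIP with high probability once $m$ is a large multiple of $nr$ [3]. So $A$ may have a very large kernel.

**Definition 2.** *A map $T$ is standard if $T(X)=PXQ$ or $T(X)=PX^TQ$ for invertible matrices $P,Q$.*

The robust ACS conjecture of Hillar and Rhea [9] concerns a receiver that sees compressed sparse signals without knowing the compression. It predicts that any accurate sparse explanation of the data gives back the signals, up to permutation and scaling, with an error that does not grow with the dimensions. We prove a theorem of this kind for the other basic model of compressed sensing. Rank replaces sparsity, and standard maps replace scaled permutations.

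**Theorem 1.** *For every $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$, and numbers $\varepsilon_0(n,\delta)>0$ with the following property. Suppose $n\ge3r$ and $\varepsilon>0$. Suppose $A,B:\mathbb R^{n\times n}\to\mathbb R^m$ are linear and $A$ has $(4r,\delta)$-RIP. Suppose $f:S_r\to S_r$ satisfies*
$$\|AX-Bf(X)\|\le\varepsilon\quad\text{for all }X\in S_r\text{ with }\|X\|\le1. \tag{1}$$
*Suppose that one of the following holds.*

- *(a) $f$ is continuous, and $\varepsilon\le c/\sqrt r$.*
- *(b) Every nonzero $Y\in S_r$ has $\|AX-BY\|\le\varepsilon\|X\|$ for some nonzero $X\in S_r$, and $\varepsilon\le c/\sqrt r$.*
- *(c) $B$ has $(4r,\delta)$-RIP, and $\varepsilon\le c/r$.*
- *(d) $\varepsilon\le\varepsilon_0(n,\delta)$.*

*Then there is a standard map $T$ such that*
$$\|A-BT\|_{\rm res}\le C\varepsilon, \tag{2}$$
$$\|X-T^{-1}f(X)\|\le C\varepsilon\quad\text{for all }X\in S_r\text{ with }\|X\|\le1. \tag{3}$$

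Case (a) needs no modulus of continuity, no bound on the codes and no conditioning of $B$. The error in (3) has to be measured after undoing $T$, because $(B/t,tf)$ satisfies (1) whenever $(B,f)$ does.

**Corollary 1.** *Suppose $n\ge3r$, $A$ has $(4r,\delta)$-RIP, and $B$ is linear with $A(S_r)\subseteq B(S_r)$. Then $A=BT$ for a standard map $T$.*

For sparse vectors, exact uniqueness is proved in [1, 10]. Garfinkle and Hillar [8] prove stability with constants depending on the dictionary and the data. The recent results [13, 14] assume a restricted isometry condition on the learned dictionary. These arguments work with finitely many supports, whereas low-rank matrices have a continuum of row and column spaces.

The closest work on matrices is that of Soh and Chandrasekaran [15]. They posed the problem of learning $A$ from measurements of low-rank matrices, identified the standard maps as its ambiguity, and proved local convergence of an algorithm. Theorem 1 is global. For $A$ the identity and $r=1$, it is a dimension-free stable form of the Marcus–Moyls theorem on rank-one preservers [12]. We know of no earlier dimension-free global stability theorem for this learning problem.

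The plan of coloring signals by their explanation and then using connectedness comes from [9]. Passing through maximal linear spaces of low rank is classical [7, 12]. Our averaging steps are modeled on distance estimates for operator algebras [4], and Lemma 4 adapts the classical argument on maps with small fibers [6].

We first show that the noise level must decrease with the rank in cases (b), (c) and (d).

**Theorem 2.** *Suppose $n\ge3r$ and $\varepsilon=1/\sqrt r$. There are isometries $A,B$ and a map $f$ satisfying (1) and the approximation condition of (b), such that $\|A-BT\|_{\rm res}\ge1/\sqrt2$ for every standard $T$.*

*Proof.* Let $A$ be the identity and let $B=B^{-1}$ change the sign of the $(1,1)$ entry. If $Y\in S_r$, then $BY\in S_{r+1}$. Truncating $BY$ to rank $r$ changes it by at most $1/\sqrt r$ times the norm of the truncation. This gives both approximation conditions.

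For $Y=(e_1+e_2)(e_1+e_2)^T$, the matrix $BY$ has two equal nonzero singular values. It therefore makes an angle of at least $\pi/4$ with the rank-one matrix $X=T^{-1}Y$. Thus $\|X-BTX\|\ge\|X\|/\sqrt2$. □

From now on we divide $A$, $B$ and $\varepsilon$ by $\sqrt{1-\delta}$, so that
$$\|X\|\le\|AX\|\le\beta\|X\|\quad\text{for all }X\in S_{4r}. \tag{4}$$
The symbol $\lesssim$ hides constants depending only on $\beta$.

**Lemma 1.** *Suppose (1) holds, $\|A-BT\|_{\rm res}\le C\varepsilon$, and $C\varepsilon\le1/2$. Then (3) holds with $2C+2$ in place of $C$.*

*Proof.* Put $Y=T^{-1}f(X)$. Then $\|X-Y\|\le\|AX-AY\|\le\varepsilon+C\varepsilon(1+\|X-Y\|)$. □

It therefore remains to prove (2).

## 2. Linear Spaces of Low Rank

For subspaces $U,V\subseteq\mathbb R^n$, let $U\otimes V$ be the span of the matrices $uv^T$ with $u\in U$, $v\in V$. A vector in this notation stands for its span. If $\dim U=\dim V=r$, we say $U\otimes\mathbb R^n$ has *column type* and $\mathbb R^n\otimes V$ has *row type*. Flanders [7] proved that these are the only $nr$-dimensional linear spaces contained in $S_r$.

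Let $\Pi_E$ be the orthogonal projection onto $E$. For subspaces of equal dimension, put
$$\operatorname{gap}(E,F):=\max_{e\in E,\ \|e\|=1}\operatorname{dist}(e,F)=|\Pi_E-\Pi_F|.$$
In particular the gap is symmetric. A matrix in $S_r$ is *flat* if it has $r$ singular values equal to $1$.

**Lemma 2 (Small Fibers).** *Suppose $K$ is a compact metric space and $\rho>0$. Suppose $\Gamma\subseteq K\times\mathbb R^{n\times n}$ is compact and its fibers over $K$ have diameter at most $\rho$. Then there is a continuous map $h$, defined on a neighborhood of the projection of $\Gamma$ to $K$, with $\|h(z)-X\|\le2\rho$ for all $(z,X)\in\Gamma$.*

*Proof.* Choose a point $X_z$ in each nonempty fiber. By compactness, all fibers over some neighborhood of $z$ lie within $2\rho$ of $X_z$. Average the $X_z$ using a partition of unity subordinate to these neighborhoods. □

**Theorem 3 (Stable Flanders Theorem).** *There is $c_0=c_0(\beta)>0$ with the following property. Suppose (4) holds, $n\ge3r$ and $0<\varepsilon\le c_0/\sqrt r$. Suppose $E\subseteq\mathbb R^m$ is a subspace of dimension $nr$ with*
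$$\operatorname{dist}(e,A(S_r))\le\varepsilon\|e\|\quad\text{for all }e\in E.$$
*Suppose $\operatorname{dist}(AX_0,E)\le c_0$ for some flat $X_0$. Then $\operatorname{gap}(E,A(L))\lesssim\varepsilon$ for a space $L$ of column or row type.*

*Proof.* Put $N(X):=\operatorname{dist}(AX,E)$. This is a Euclidean seminorm, and $N(X)\le\beta\|X\|$ on $S_{4r}$. Call $X$ *admissible* if $X\in S_r$ and $N(X)\le2\beta\varepsilon\|X\|$. Any $X\in S_r$ with $\|AX-e\|\le\varepsilon\|e\|$ for some $e\in E$ is admissible. We use two facts.

**(F1)** Every $X\in S_{3r}$ is within $N(X)+\beta\varepsilon\|X\|$ of an admissible matrix.

To see this, approximate $e=\Pi_EAX$ by a point of $A(S_r)$ and apply (4).

**(F2)** If $\Lambda:\mathbb R^{n\times n}\to\mathbb R^{nr}$ is linear of norm at most $2$ and $z\ne0$, then $\|\Lambda X-sz\|\lesssim\varepsilon\|X\|$ for some admissible $X\neq0$ and some $s\in\mathbb R$.

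To see this, apply Lemma 2 to the pairs $(e,X)\in E\times S_r$ with $\|e\|=1$ and $\|AX-e\|\le\varepsilon$. The fibers are nonempty and have diameter at most $2\varepsilon$. We may replace $h$ by its odd part. By the Borsuk–Ulam theorem, the projection of $\Lambda h(e)$ onto $z^\perp$ vanishes for some $e$. Any $X$ in the fiber over this $e$ works, since $\|X\|\ge1/(2\beta)$.

*Step 1: Choosing between rows and columns.* In this proof $o(1)$ denotes a quantity, measured in spectral norm, that tends to zero with $c_0$, uniformly for fixed $\beta$. Note that $\varepsilon\|X\|\le2c_0|X|$ on $S_{4r}$. Choose orthonormal bases in which $X_0=\operatorname{diag}(I_r,0)$, and write $X_{11},X_{12},X_{21},X_{22}$ for the corresponding blocks of a matrix $X$.

Let $O$ be an orthogonal $r\times r$ matrix and let $|X|\le1$. Suppose that $\operatorname{diag}(O,0)+tX$ is within $o(1)$ of $S_r$ for all $|t|\le1/2$. Its upper left block has an inverse of norm at most $2$, and the Schur complement of a nearby matrix of rank $r$ vanishes. Hence
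$$tX_{22}-t^2X_{21}(O+tX_{11})^{-1}X_{12}=o(1).$$
Replacing the inverse by $O^T$ costs at most $2|t|^3$. Taking $t$ to be plus and minus the cube root of the error gives
$$X_{22}=o(1),\qquad X_{21}O^TX_{12}=o(1). \tag{5}$$
By (F1), this applies with $O=I_r$ to every admissible $X$ with $|X|\le1$.

Now let $O$ be arbitrary. Apply (F2) with $\Lambda X=(X_{11},X_{12}-X_{21}^T)$ and $z=(O,0)$. We obtain an admissible $H$ with
$$|H|=1,\qquad H_{11}=sO+o(1),\qquad H_{12}=H_{21}^T+o(1).$$
The case $O=I_r$ of (5) gives $H_{22}=o(1)$ and $|H_{21}|^2=o(1)$. So, after a change of sign, $H=\operatorname{diag}(O,0)+o(1)$. Applying (F1) to $H+tX$ proves (5) for every $O$. Choosing $O$ to align the top singular vectors yields
$$|X_{21}|\,|X_{12}|=o(1)\quad\text{for admissible }X\text{ with }|X|\le1. \tag{6}$$

Suppose admissible $X,X'$ of spectral norm $1$ had $|X_{21}|\ge1/10$ and $|X'_{12}|\ge1/10$. Then $X_{12}$ and $X'_{21}$ are $o(1)$. By (F1), some admissible matrix equals $(X+X')/3+o(1)$, and it contradicts (6). So, after transposing the argument of $A$ if necessary, $|X_{21}|\le|X|/10$ for every admissible $X$.

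Let $X_{\rm top}$ be the first $r$ rows of $X$ and let $X_{\rm bot}$ be the rest. For small $c_0$ we have shown
$$|X_{\rm bot}|\le|X_{\rm top}|/4\quad\text{for all admissible }X. \tag{7}$$

*Step 2: Euclidean estimates.* For an $(n-r)\times r$ matrix $\Psi$, write $\widehat\Psi=\binom{I_r}{\Psi}$. We prove three claims.

**(i)** If $Z\in\mathbb R^{r\times n}$ has orthonormal rows, then $N(\widehat\Psi Z)\lesssim\varepsilon\sqrt r$ for some $\Psi$ with $|\Psi|\le1/2$.

Apply (F2) with $\Lambda X=X_{\rm top}$ and $z=Z$, and scale so that $|X_{\rm top}|=1$. By (7), $\|X\|\lesssim\sqrt r$. Thus $|s|=1+o(1)$, and after dividing by $s$ we have $\|X_{\rm top}-Z\|\lesssim\varepsilon\sqrt r$. Since $X$ has rank at most $r$, it equals $\widehat\Psi X_{\rm top}$ for some $\Psi$, and (7) gives $|\Psi|\le1/4+o(1)$. The claim follows.

**(ii)** If $X\in S_{2r}$, then $\|X-\widehat\Psi X_{\rm top}\|\lesssim N(X)+\varepsilon\|X_{\rm top}\|$ for some $\Psi$ with $|\Psi|\le1$.

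Assume $X\ne0$ and put $\rho=N(X)+\varepsilon\|X\|$. As $n\ge3r$, there is $Z\in\mathbb R^{r\times n}$ with orthonormal rows and $XZ^T=0$. Take $\Psi_0$ from (i), and set
$$X'=X+20\beta\rho\,\widehat\Psi_0Z.$$
For small $c_0$, (F1) gives $X''\in S_r$ with $\|X'-X''\|\le2\beta\rho$. Then
$$X''Z^T=20\beta\rho\,(\widehat\Psi_0+D),\qquad |D|\le1/10.$$
This matrix has rank $r$. So $X''$ has the same column space as $\widehat\Psi$, where $\Psi=(\Psi_0+D_{\rm bot})(I+D_{\rm top})^{-1}$ and $|\Psi|\le1$. It follows that $\|X'_{\rm bot}-\Psi X'_{\rm top}\|\le3\beta\rho$. Multiplying on the right by $I-Z^TZ$ gives the same bound for $X$. Finally $\|X\|\le2\|X_{\rm top}\|+3\beta\rho$, which implies $\rho\lesssim N(X)+\varepsilon\|X_{\rm top}\|$.

**(iii)** Every $Z\in\mathbb R^{r\times n}$ has $N(\widehat\Psi Z)\lesssim\varepsilon\|Z\|$ for some $\Psi$.

For $Z\ne0$, (F2) gives an admissible $X\neq0$ with $\|X_{\rm top}-sZ\|\lesssim\varepsilon\|X\|$. By (ii), $\|X-s\widehat\Psi Z\|\lesssim\varepsilon\|X\|$ with $|\Psi|\le1$. Hence $\|X\|\lesssim|s|\,\|Z\|$ and $N(s\widehat\Psi Z)\lesssim\varepsilon\|X\|$. Divide by $|s|$.

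*Step 3: One $\Psi$ works for all $Z$.* Let $V,W\subseteq\mathbb R^n$ be orthogonal subspaces of dimension $r$, and let $J$ satisfy $JJ^T=\Pi_V$ and $J^TJ=\Pi_W$. Suppose $X$ has rows in $V$ and top block $Z$, while $X'$ has rows in $W$ and top block $ZJ$. Apply (ii) to $X+X'$ and separate the two row spaces. This shows that
$$N(X),N(X')\lesssim\varepsilon\|Z\|\quad\Longrightarrow\quad\|X-X'J^T\|\lesssim\varepsilon\|Z\|. \tag{8}$$

Fix $W$, with orthonormal basis $w_1,\dots,w_r$. For $Z'$ with rows in $W$, minimize $N$ over the matrices with top block $Z'$ and rows in $W$. Let $\ell(Z')$ be the minimizer of least norm. This is a least squares problem, so $\ell$ is linear. By (iii), $N(\ell(Z'))\lesssim\varepsilon\|Z'\|$. Define $\Psi_*$ by
$$\widehat\Psi_*z=\frac1r\sum_{i=1}^r\ell(zw_i^T)\,w_i\qquad(z\in\mathbb R^r).$$

Suppose $Z$ has rows orthogonal to $W$, and choose $V\perp W$ containing them. Apply (8) with $X=\widehat\Psi Z$ from (iii) and $X'=\ell(ZJ)$. Let $J$ be uniformly random. The entries of a random orthogonal $r\times r$ matrix are uncorrelated with variance $1/r$, so
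$$\mathbb E\,\ell(ZJ)J^T=\widehat\Psi_*Z.$$
Averaging (8) gives $\|X-\widehat\Psi_*Z\|\lesssim\varepsilon\|Z\|$, and therefore
$$N(\widehat\Psi_*Z)\lesssim\varepsilon\|Z\|. \tag{9}$$

If $Z'$ has rows in $W$, write $Z'=ZJ$ with $Z$ as above, and apply (8) to $\widehat\Psi_*Z$ and $\ell(Z')$. This proves (9) for $Z'$. By addition, (9) holds for every $Z\in\mathbb R^{r\times n}$. The matrices $\widehat\Psi_*Z$ form a space $L$ of column type, and (9) gives $\operatorname{gap}(A(L),E)\lesssim\varepsilon$. □

## 3. Coloring Theorems

In this section we assume that everything $B$ can express is nearly a signal of $A$. The letters $U,V$, with or without primes, denote $r$-dimensional subspaces of $\mathbb R^n$.

**Theorem 4.** *There is $c_1=c_1(\beta)>0$ with the following property. Suppose (4) holds, $n\ge3r$ and $0<\varepsilon\le c_1/\sqrt r$. Suppose $B$ is linear and*

- *(H1) every nonzero $Y\in S_r$ has $BY\ne0$ and $\operatorname{dist}(BY,A(S_r))\le\varepsilon\|BY\|$;*
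- *(H2) every flat $X$ has $\|AX-BY\|\le c_1$ for some $Y\in S_r$.*

*Then $\|A-BT\|_{\rm res}\lesssim\varepsilon$ for a standard map $T$.*

Replacing $B$ by $BT$ does not affect the hypotheses, and we do so freely.

**Lemma 3 (One Color).** *Under these hypotheses, after transposing the argument of $B$ if necessary, all $U,V$ have partners $U',V'$ with*
$$\operatorname{gap}\big(B(U\otimes\mathbb R^n),A(U'\otimes\mathbb R^n)\big)\lesssim\varepsilon,\qquad
\operatorname{gap}\big(B(\mathbb R^n\otimes V),A(\mathbb R^n\otimes V')\big)\lesssim\varepsilon. \tag{10}$$

*Proof.* By (H1), the space $E_U=B(U\otimes\mathbb R^n)$ has dimension $nr$ and varies continuously with $U$. So
$$\nu(U):=\min_{X\text{ flat}}\operatorname{dist}(AX,E_U)$$
is continuous. If $\nu(U)\le c_0$, then Theorem 3 gives $\nu(U)\lesssim\varepsilon\sqrt r$, so $\nu(U)<c_0/2$ when $c_1$ is small. By (H2), some $U$ has $\nu(U)\le c_0$. The Grassmannian is connected, so every $U$ does.

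Color $U$ by the type of the space $L$ supplied by Theorem 3. Both color classes are closed. They are disjoint, because the images under $A$ of two spaces of different types have gap at least $1/\beta$. Thus only one color occurs. The same argument applies to the spaces $B(\mathbb R^n\otimes V)$.

It remains to show that the two families have different colors. Take flat $X_0,X_1$ with orthogonal column spaces and orthogonal row spaces, and take $Y_0,Y_1$ from (H2). Let $U$ contain the columns of $Y_0$ and let $V$ contain the rows of $Y_1$.

Suppose both families have column type, and let $U',U''$ be the partners of $U,V$. Then $\|(I-\Pi_{U'})X_0\|\lesssim c_1$ and $\|(I-\Pi_{U''})X_1\|\lesssim c_1$. By flatness, $|\Pi_{U'}\Pi_{U''}|\lesssim c_1$. But a nonzero element of $B(U\otimes V)$ gives nonzero $Z\in U'\otimes\mathbb R^n$ and $Z'\in U''\otimes\mathbb R^n$ with $\|Z-Z'\|\lesssim\varepsilon\|Z\|$. This is a contradiction. The case of two row types is the same. □

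For each $V$, define a linear map $G_V:\mathbb R^n\otimes V\to\mathbb R^n\otimes V'$ by requiring $AG_VY$ to be the orthogonal projection of $BY$ onto $A(\mathbb R^n\otimes V')$. By (4) and (10), it is an isomorphism, and
$$\|BY-AG_VY\|\lesssim\varepsilon\|G_VY\|,\qquad \operatorname{gap}\big(G_V(U\otimes V),U'\otimes V'\big)\lesssim\varepsilon\quad\text{for all }U. \tag{11}$$

*Proof of Theorem 4. Step 1: Descent to rank one.* Fix $u\ne0$. We claim that for some unit vector $x_u$,
$$\operatorname{gap}\big(B(u\otimes\mathbb R^n),A(x_u\otimes\mathbb R^n)\big)\lesssim\varepsilon. \tag{12}$$
Fix any $V$, put $H=G_V(u\otimes V)$, and define the seminorm
$$d(Z):=\sup_{U\ni u}\|(I-\Pi_{U'})Z\|.$$
By (11), $d(Z)\lesssim\varepsilon\|Z\|$ on $H$.

Suppose instead that $Z\in\mathbb R^n\otimes V'$ is orthogonal to $H$. The bilinear form $(w,v)\mapsto\langle Z,G_V(wv^T)\rangle$ on $\mathbb R^n\times V$ has a left kernel containing $u$, of dimension at least $n-r\ge r$. Choose $U\ni u$ in this kernel. Then $Z\perp G_V(U\otimes V)$, so (11) gives $d(Z)\ge\|Z\|/2$. Combining the two cases,
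$$\operatorname{dist}(Z,H)\lesssim d(Z)+\varepsilon\|Z\|\quad\text{for all }Z\in\mathbb R^n\otimes V'. \tag{13}$$

Let $0\neq e\in B(u\otimes\mathbb R^n)$, and choose $X\in S_r$ with $\|AX-e\|\le\varepsilon\|e\|$. By (10), $d(X)\lesssim\varepsilon\|X\|$. Move an $r$-dimensional space containing the rows of $X$ onto $V'$ by a uniformly random isometry, and write the resulting matrix as $XJ$. By (13), it always satisfies
$$\operatorname{dist}(XJ,H)\lesssim\varepsilon\|X\|. \tag{14}$$
Let $\sigma_1\ge\dots\ge\sigma_r$ be the singular values of $X$. The second moment operator of $XJ$ has eigenvalues $\sigma_i^2/r$, each repeated $r$ times, and otherwise zero. Since $\dim H=r$,
$$\sum_{i\ge2}\sigma_i^2\le\mathbb E\operatorname{dist}(XJ,H)^2\lesssim\varepsilon^2\|X\|^2.$$

Let $x_u$ be the top left singular vector of one such $X$. Then $\|(I-\Pi_{U'})x_u\|\le d(X)/\sigma_1\lesssim\varepsilon$ for all $U\ni u$. By (13), $\operatorname{gap}(x_u\otimes V',H)\lesssim\varepsilon$. Now (14) shows that every such $X$ has $\operatorname{dist}(X,x_u\otimes\mathbb R^n)\lesssim\varepsilon\|X\|$. This proves (12). Symmetrically, each $v\ne0$ has a unit vector $y_v$ with $\operatorname{gap}(B(\mathbb R^n\otimes v),A(\mathbb R^n\otimes y_v))\lesssim\varepsilon$.

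*Step 2: The standard map.* Fix $v_0\ne0$. Define a linear map $P$ by requiring $A(Pu\,y_{v_0}^T)$ to be the projection of $B(uv_0^T)$ onto $A(\mathbb R^n\otimes y_{v_0})$. Then $P$ is invertible, and (12) shows that the lines through $Pu$ and $x_u$ have gap $\lesssim\varepsilon$. Define $Q$ in the same way on the other side. Replace $B$ by $Y\mapsto B(P^{-1}YQ^{-T})$. For all unit vectors $u,v$ there is now a scalar $\lambda(u,v)\ne0$ with
$$\|B(uv^T)-\lambda(u,v)A(uv^T)\|\lesssim\varepsilon|\lambda(u,v)|.$$

Let $u,u'$ be orthonormal and put $w=(u+u')/\sqrt2$. By linearity and (4),
$$\|\lambda(u,v)u+\lambda(u',v)u'-\lambda(w,v)(u+u')\|\lesssim\varepsilon\max_{z\in\{u,u',w\}}|\lambda(z,v)|.$$
Hence $|\lambda(u,v)/\lambda(u',v)-1|\lesssim\varepsilon$. As $n\ge3$, any two unit vectors are both orthogonal to a third. The same reasoning applies to $v$. So $\lambda$ is constant up to relative error $\lesssim\varepsilon$. After rescaling $B$,
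$$\|BY-AY\|\lesssim\varepsilon\|Y\|\quad\text{for all }Y\in S_1. \tag{15}$$
Together, (10) and (15) give $\operatorname{gap}(U,U')\lesssim\varepsilon$ and $\operatorname{gap}(V,V')\lesssim\varepsilon$. So we may take $U'=U$ and $V'=V$ in (10) and (11).

*Step 3: Return to rank $r$.* Summing (15) over a singular value decomposition would lose a factor $\sqrt r$, so we average instead. Fix $V$, put $G=G_V$, and let $\gamma$ be the norm of $G$ as an operator on the Euclidean space $\mathbb R^n\otimes V$. Let $Y=\sum_{i=1}^r\sigma_iu_iv_i^T$ be a singular value decomposition with $v_i\in V$. Let $U$ be the span of the $u_i$. Choose orthonormal vectors $w_1,\dots,w_r\perp U$ and independent uniform signs $s_i$, and put $J=\sum_is_iw_iu_i^T$.

By (11), the matrices $GY$, $G(JY)$ and $GY+G(JY)$ are at distance $\lesssim\varepsilon\gamma\|Y\|$ from $U\otimes V$, $JU\otimes V$ and $(I+J)U\otimes V$, respectively. The matrix $\Pi_U-J^T$ annihilates $(I+J)U$. Applying it to $GY+G(JY)$ gives
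$$\|GY-J^TG(JY)\|\lesssim\varepsilon\gamma\|Y\|.$$
On the other hand,
$$\mathbb E\,J^TG(JY)=\sum_i\sigma_iu_i\,w_i^TG(w_iv_i^T).$$
By (11) and (15), $\|w_i^TG(w_iv_i^T)-v_i^T\|\lesssim\varepsilon$. The $u_i$ are orthonormal, so this expectation is at distance $\lesssim\varepsilon\|Y\|$ from $Y$.

Thus $\|GY-Y\|\lesssim\varepsilon(1+\gamma)\|Y\|$ for all $Y\in\mathbb R^n\otimes V$. This forces $\gamma\le2$. By (11), $\|BY-AY\|\lesssim\varepsilon\|Y\|$. Since $V$ was arbitrary, the proof is complete. □

*Proof of Theorem 1(b).* If $\|AX-BY\|\le\varepsilon\|X\|$ with $0\ne X\in S_r$, then $\|BY\|\ge\|X\|/2$. So (H1) holds with $2\varepsilon$ in place of $\varepsilon$. Flat matrices have norm $\sqrt r$, so (1) gives (H2). Apply Theorem 4. □

## 4. Continuous Encoders

We now show that a continuous encoder must use every code, up to scale. Let $\mathbb S=\{X\in S_r:\|X\|=1\}$. For $X=\sum_i\sigma_iu_iv_i^T$ with decreasing singular values, put
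$$\operatorname{soft}(X):=\sum_{i\le r}(\sigma_i-\sigma_{r+1})u_iv_i^T.$$
This is a continuous retraction onto $S_r$, and
$$\|X-\operatorname{soft}(X)\|\le\sqrt{r+1}\,\operatorname{dist}(X,S_r). \tag{16}$$
It does not vanish on the open set $\Omega=\{\sigma_1>\sigma_{r+1}\}$. This set contains every matrix at distance less than $1/(2\sqrt r)$ from $\mathbb S$. Let $\pi=\operatorname{soft}/\|\operatorname{soft}\|:\Omega\to\mathbb S$.

**Lemma 4.** *Suppose $r<n$. Suppose $F:\mathbb S\to\mathbb S$ is continuous and its fibers have diameter at most $1/(5\sqrt r)$. Then $F$ is onto.*

*Proof.* The matrices of rank exactly $r$ form a dense connected manifold in $\mathbb S$, of dimension $k=r(2n-r)-1$. Its complement has dimension at most $k-2$. Triangulate $\mathbb S$ with this complement as a subcomplex [2, Theorem 9.2.1]. Every $(k-1)$-simplex lies in exactly two $k$-simplices, and any two $k$-simplices are joined by a chain of adjacent ones. Hence the only nonzero $k$-cycle modulo $2$ is the sum of all $k$-simplices. So $H_k(\mathbb S;\mathbb Z_2)\ne0$, while $H_k(K;\mathbb Z_2)=0$ for every proper subcomplex $K$. The same holds after subdivision.

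Lemma 2 gives a continuous $h$ on a neighborhood of $F(\mathbb S)$ with $\|h(F(X))-X\|<1/(2\sqrt r)$. Shrink the neighborhood so that $h$ takes values in $\Omega$. Applying $\pi$ to the segment from $X$ to $h(F(X))$ shows that $\pi hF$ is homotopic to the identity.

If $F$ is not onto, then after enough subdivisions $F(\mathbb S)$ lies in a proper subcomplex $K$ contained in the domain of $h$. The identity of $H_k(\mathbb S;\mathbb Z_2)$ then factors through zero, which is impossible. □

**Lemma 5.** *Suppose (4) holds, $r<n$ and $\varepsilon\le1/(20\sqrt r)$. Suppose $f:\mathbb S\to S_r$ is continuous and $\|AX-Bf(X)\|\le\varepsilon$ on $\mathbb S$. Then every nonzero $Y\in S_r$ has $\|AX-BY\|\le\varepsilon\|X\|$ for some nonzero $X\in S_r$.*

*Proof.* By (4), $f$ does not vanish. Put $F=f/\|f\|$. If $F(X)=F(X')$, we may assume $f(X')=\lambda f(X)$ with $0<\lambda\le1$. Then $\|X'-\lambda X\|\le2\varepsilon$. So $1-\lambda\le2\varepsilon$ and $\|X-X'\|\le4\varepsilon$. By Lemma 4, $F$ is onto. Thus $Y=tf(X)$ for some $t>0$ and $X\in\mathbb S$, and $tX$ is the required matrix. □

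*Proof of Theorem 1(a).* Lemma 5 reduces this to case (b). □

*Proof of Theorem 1(c).* Both maps now satisfy (4). Apply Lemma 2 to the compact set of pairs $(X,Y)\in\mathbb S\times S_r$ with $\|AX-BY\|\le\varepsilon$. It gives a continuous $h$ on $\mathbb S$ with $\|h(X)-f(X)\|\le4\varepsilon$. By (16), the continuous encoder $\operatorname{soft}\circ h$ has error $\lesssim\varepsilon\sqrt r$. Since $\varepsilon\le c/r$, Lemma 5 applies to it. In particular, every flat $Y$ has $\operatorname{dist}(BY,A(S_r))\lesssim\varepsilon r\le c$.

For small $c$, this is (H2) with $A$ and $B$ exchanged. Condition (1) gives (H1) with $A$ and $B$ exchanged, and with the original $\varepsilon$. Theorem 4 yields a standard $T_1$ with $\|B-AT_1\|_{\rm res}\lesssim\varepsilon$. It follows that $\|T_1Y\|\ge\|Y\|/(2\beta)$ on $S_r$, so $T=T_1^{-1}$ satisfies (2). □

## 5. Arbitrary Encoders

With no assumption on $B$, a sequence of increasingly accurate maps $B_j$ may be increasingly ill conditioned. We take limits of their images, using two published facts.

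- A Hausdorff limit of compact sets of dimension at most $k$ from a bounded semialgebraic family is semialgebraic, of dimension at most $k$ [5, 11].
- A nonempty semialgebraic set $K$ has $\dim(\overline K\setminus K)<\dim K$ [2, Proposition 2.8.13].

**Theorem 5.** *Suppose (4) holds and $n\ge3r$. Suppose $B_j:\mathbb R^{n\times n}\to\mathbb R^m$ are linear and $\sup_{X\in\mathbb S}\operatorname{dist}(AX,B_j(S_r))\to0$. Then $B_jT_j\to A$ along a subsequence, for suitable standard maps $T_j$.*

*Proof.* We pass to subsequences freely. We may assume $B_j$ is injective. Indeed, replace $A$ by $(A,0)$ and $B_j$ by $Y\mapsto(B_jY,t_jY)$, where $t_j>0$ is small compared with the reciprocal norms of the codes used on a finite $1/j$-net of $\mathbb S$. The hypothesis persists, and the new conclusion implies the old one.

*Step 1: Limits of linear spaces.* Let $\mathcal Y$ be the cone over a Hausdorff limit of the sets of unit vectors in $B_j(S_r)$. It is semialgebraic, contains $A(S_r)$, and has dimension at most $\dim S_r$. The closure of $\mathcal Y\setminus A(S_r)$ therefore meets $A(S_r)$ in a set of smaller dimension. So there is a countable dense set $\mathcal D\subseteq S_r$ of matrices $X$ of rank $r$ such that $\mathcal Y$ and $A(S_r)$ coincide near $AX$.

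For $X\in\mathcal D$, choose $r$-dimensional spaces $U_j(X),V_j(X)$ and matrices $Y_j\in U_j(X)\otimes V_j(X)$ with $B_jY_j\to AX$. By a diagonal argument, we may assume that all the limits
$$E(X)=\lim B_j(U_j(X)\otimes\mathbb R^n),\qquad F(X)=\lim B_j(\mathbb R^n\otimes V_j(X))$$
exist. They are $nr$-dimensional subspaces in $\mathcal Y$ containing $AX$.

A small ball around $AX$ in $E(X)$ lies in $A(S_r)$. On it, $g=(A|_{S_r})^{-1}$ is continuous. It preserves midpoints, because the kernel of $A$ meets $S_{3r}$ only in zero. It is also locally homogeneous, so it extends to a linear map on $E(X)$. The identity $Ag=\mathrm{id}$ and the vanishing of minors of order $r+1$ extend to all of $E(X)$. By Flanders' theorem, $E(X)$ is $A(\operatorname{col}X\otimes\mathbb R^n)$ or $A(\mathbb R^n\otimes\operatorname{row}X)$. The same holds for $F(X)$.

We always have $E(X)\cap F(X')\ne0$, since this is true before taking limits. If $X,X'$ have independent column spaces and independent row spaces, then $E(X)$ and $F(X')$ must therefore have different types. Any two members of $\mathcal D$ are both in this relation to a third. So all $E(X)$ have one type and all $F(X)$ have the other. After transposing the argument of $B_j$ if necessary, the $E(X)$ have column type.

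*Step 2: Normalization.* Fix $X_0\in\mathcal D$, and identify $V_j(X_0)$ and $\operatorname{row}X_0$ with $\mathbb R^r$. Define $G_j$ on $\mathbb R^n\otimes\mathbb R^r$ by $AG_jY=\Pi_{F(X_0)}B_jY$. For large $j$ it is invertible. Since $E(X)\cap F(X_0)=A(\operatorname{col}X\otimes\operatorname{row}X_0)$,
$$G_j(U_j(X)\otimes\mathbb R^r)\to\operatorname{col}X\otimes\mathbb R^r\quad\text{for all }X\in\mathcal D. \tag{17}$$

Let $\mathcal A_j$ be the algebra $G_j(I\otimes\mathbb R^{r\times r})G_j^{-1}$, and let $\mathcal A$ be a limit of these $r^2$-dimensional spaces. By (17) and density, each $a\in\mathcal A$ preserves $U\otimes\mathbb R^r$ for every $r$-dimensional $U$. Intersecting such spaces gives $a(u\otimes v)=u\otimes a_uv$ for some matrices $a_u$. Linearity in $u$ shows that $a_u$ does not depend on $u$. Hence $\mathcal A=I\otimes\mathbb R^{r\times r}$, by dimension.

Choose $a_j\in\mathcal A_j$ tending to $I\otimes e_1e_1^T$. The spectral projection of $a_j$ for its eigenvalues near $1$ lies in $\mathcal A_j$ and has the same limit. For large $j$ it has rank $n$, so its range is $G_j(\mathbb R^n\otimes v_j)$ for some $v_j\ne0$. These ranges tend to $\mathbb R^n\otimes e_1$.

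Let $P_ju$ be the first column of $G_j(u\otimes v_j)$. Then $P_j$ is invertible for large $j$, and (17) gives $P_jU_j(X)\to\operatorname{col}X$. In the same way we find invertible $Q_j$ with $Q_jV_j(X)\to\operatorname{row}X$.

*Step 3: The limit map.* Scale the maps $Y\mapsto B_j(P_j^{-1}YQ_j^{-T})$ to have norm $1$, and let $B_\infty\ne0$ be a limit. Steps 1 and 2 give
$$B_\infty(U\otimes\mathbb R^n)\subseteq A(U\otimes\mathbb R^n),\qquad B_\infty(\mathbb R^n\otimes V)\subseteq A(\mathbb R^n\otimes V)$$
for dense sets of $r$-dimensional $U,V$, and hence for all of them. As $A$ is injective on $S_r$, intersecting these spaces gives $B_\infty(uv^T)=\lambda(u,v)A(uv^T)$. Linearity in each variable forces $\lambda$ to be constant. Thus $B_\infty$ is a nonzero multiple of $A$, and the scalars can be absorbed into $T_j$. □

*Proof of Theorem 1(d).* For fixed $n$ and $\beta$, every sufficiently small $\varepsilon$ in (1) forces $\|A-BT\|_{\rm res}\le1/4$ for some standard $T$. Otherwise, take counterexamples $(A_j,B_j)$ with $\varepsilon_j\to0$ and a common $r$. Their ranges span at most $2n^2$ dimensions, so we may assume $m=2n^2$ and that $A_j$ converges. Theorem 5, applied to the limit, gives a contradiction.

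Splitting a matrix of rank at most $4r$ into four orthogonal pieces of rank at most $r$ shows that $2A$ and $2BT$ both satisfy (4), with $2\beta+1$ in place of $\beta$. Apply case (c) to these maps and the encoder $T^{-1}f$. The resulting constant depends only on $\beta$. □

*Proof of Corollary 1.* Choose $f$ with $Bf(X)=AX$. Case (d), with $\varepsilon\to0$, gives standard maps $T_j$ with $BT_j\to A$ and $T_j^{-1}f(X)\to X$ on $\mathbb S$. Let $X$ run through a basis of rank-one unit matrices. The matrices $f(X)$ must then form a basis, so $T_j$ converges to an invertible map $T$. An invertible limit of standard maps is standard, and $BT=A$. □

## 6. Two Questions

Can $\varepsilon_0$ in case (d) be chosen independently of $n$? Our proof gives no explicit value for it.

What is the best dependence on $r$ in cases (a) and (c)? In case (c), Theorems 1 and 2 place the threshold between the orders $1/r$ and $1/\sqrt r$. The encoder in Theorem 2 is discontinuous, so that example does not show that case (a) is sharp.
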